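# Approximate Learning of Context-Free Languages at a Given Length with Guided Structural Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient learners that use nothing but corrections are known only for narrow classes of languages. We study corrections guided by a finite automaton of the learner's choice, which a teacher can still compute in polynomial time. If the automaton may read the bracketing of a sentence, these queries alone suffice to approximate every context-free language. Given a length $n$ and a bound on the size of the grammar, the learner builds, in quasi-polynomial time, a recognizer, an almost uniform sampler and a count for the sentences of length $n$, all with small relative error. For languages given by nondeterministic finite automata no bracketing is needed. Prefix and edit corrections need exponentially many queries for the same task, and so does exact identification with guided corrections.

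**Keywords:** correction query, query learning, context-free language, approximate counting.

## 1 Introduction

In Gold's model [1] the learner of a language waits for examples. Angluin [2] let it ask questions, and showed that deterministic finite automata are learnable in polynomial time from membership and equivalence queries. Sakakibara [3] extended this to context-free grammars by letting the queries refer to bracketed sentences. His bound is polynomial in the size of a deterministic automaton for the bracketings, which can be exponentially larger than the grammar.

Equivalence queries are the weak point of these results. They are PSPACE-hard to answer for nondeterministic finite automata (NFAs), and undecidable for context-free languages. Under cryptographic assumptions, neither NFAs nor grammars can be learned in polynomial time from membership queries and examples drawn from an arbitrary distribution [4].

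Correction queries [5] offer a teacher who can be implemented: given a string, the teacher returns its smallest completion to a sentence. Tîrnăucă and Kobayashi [6] characterized the classes learnable from computable corrections by triples of finite tell-tales. The third set of a triple, which is what separates corrections from membership queries, records strings that cannot be completed at all. They asked how the power of the model depends on the type of correction, and what happens under time bounds. Several types were compared in [7]. Efficient learners were found for pattern and $k$-reversible languages [8] and for balls of strings [9]. Related queries have recently been applied to regular languages [10] and to shuffle ideals [11].

In this paper we show that a suitable type of correction reaches all context-free languages, in an approximate sense. The learner describes the acceptable corrections by a finite automaton, the *guide*, which reads bracketed sentences as in [3]. Suppose that the target grammar is in Chomsky normal form with at most $s$ nonterminals, and that $s$ is known. With no examples and no equivalence queries, the learner approximates the set of sentences of length $n$ in time
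$$(sn)^{O(\log^2 n)}\,\varepsilon^{-O(\log n)}.$$
The grammar may be ambiguous. The error is an $\varepsilon$ fraction of the *sentences*, so the guarantee is meaningful however sparse the language is. The hypotheses are circuits on ordinary strings. For NFAs, guides that read ordinary strings suffice.

The difficulty is that a negligible part of the language can supply every correction and hide the rest. One would like to ask for a sentence outside the part already seen, but the complement of that part need not have a small automaton. Our main idea is to construct a small guide *inside* the complement that meets every substantial piece of the language still unseen.

The closest earlier result is that of Gore et al. [12], who count and sample sentences in quasi-polynomial time when the grammar is *given*. We use their scheme of balanced decomposition combined with the union sampler of [13]. For given automata and grammars, polynomial algorithms are now known [14,15]. Counting from emptiness tests goes back to Stockmeyer [16], but his tests, like the subset and superset queries of [17], need a teacher who solves NP-hard problems. Tests on product sets suffice for tuples with few coordinates [18]. For DNF formulas, an almost uniform sampler can be learned in quasi-polynomial time from uniform positive examples [19]. Lemma 2 below is a perceptron for matrix completion in the spirit of [20], analysed by counting four-cycles as in [21].

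Section 2 gives the definitions and Section 3 proves the main theorem. Section 4 shows that ordinary corrections cannot replace the guided ones, and that the approximation cannot be made exact. Section 5 lists what remains open.

## 2 Preliminaries

The alphabet $\Sigma$ is fixed, and hidden constants may depend on it. Strings are ordered first by length and then lexicographically. We write $1_S$ for the indicator of $S$, $\triangle$ for symmetric difference, and $\|\cdot\|$ for the $\ell_1$ norm.

A *skeleton* is a letter or a pair $(t\ t')$ of skeletons. A *context* is a skeleton over $\Sigma\cup\{\Box\}$ in which the hole $\Box$ occurs exactly once. If $c$ is a context and $d$ is a skeleton or a context, then $cd$ is obtained by substituting $d$ for the hole of $c$. Erasing the brackets gives the *yield*, and $\overline Z$ denotes the set of yields of the members of $Z$. Yields are multiplied in the same way: if $x=u\Box v$, then $xy=uyv$.

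A *grammar* $G$ is a context-free grammar in Chomsky normal form with a set of start symbols. Its derivation trees, with the nonterminals erased, form a set $Sk(G)$ of skeletons, and $L(G)=\overline{Sk(G)}$.

A *guide* is a grammar over $\Sigma\cup\{\Box\}$, identified with its set of skeletons. Equivalently, it is a nondeterministic tree automaton. Its size is its number of nonterminals. From guides $U$ and $V$ one obtains guides for $U\cup V$, for the set of pairs $(U\ V)$ and, when $U$ consists of contexts, for $UV$. In each case the sizes add, up to a constant. For $UV$, replace every production $A\to\Box$ of $U$ by copies, with left side $A$, of the productions of the start symbols of $V$.

### 2.1 Query Learning

Let $L$ be the target language and $\theta$ a special symbol. We consider the following queries.

*Prefix corrections.* The input is a string $w$. The answer is the smallest $w'$ with $ww'\in L$, or $\theta$ if there is none.

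*Edit corrections.* The input is a string $w$. The answer is the smallest among the strings of $L$ nearest to $w$ in edit distance.

*Guided corrections.* The input is an NFA. The answer is the smallest string of $L$ that it accepts, or $\theta$.

*Guided structural corrections.* The target is a grammar $G$ and the input is a guide $R$. The answer is the smallest yield of a skeleton in $Sk(G)\cap R$, or $\theta$.

A prefix correction is guided by $w\Sigma^*$, and an edit correction by balls of growing radius around $w$. Structural answers depend on the bracketings assigned by $G$, but show no nonterminals. By the product construction, a teacher who holds an NFA or a grammar answers guided queries in time polynomial in the sizes of the target, the query and the answer.

Our learner only observes whether the answer is $\theta$. It therefore needs just restricted disjointness queries [22], with guides as inputs.

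### 2.2 Approximate Learning

**Definition 1.** *Let $S$ be a set of strings of equal length. A $\delta$-approximation of $S$ consists of a set $H$ given by a Boolean circuit, a rational number $N\ge0$, and a distribution $\mu$ given by a randomized circuit, such that*
$$|H\triangle S|\le\delta|S|\qquad\text{and}\qquad\|N\mu-1_S\|\le\delta|S|.$$

It follows that $N$ is within $\delta|S|$ of $|S|$. If $S\neq\emptyset$, then $\mu$ is within total variation distance $\delta$ of the uniform distribution on $S$. The circuits do not consult the teacher. Choosing an index with prescribed rational probabilities counts as one gate.

## 3 Learning Context-Free Languages

**Theorem 1.** *There is a randomized learner with the following property. Let $G$ be a grammar with at most $s$ nonterminals, let $n\ge2$ and let $0<\varepsilon\le1/2$. Given $s,n,\varepsilon$ and guided structural corrections for $G$, the learner runs in time $(sn)^{O(\log^2n)}\varepsilon^{-O(\log n)}$ and, with probability at least $1-\varepsilon$, outputs an $\varepsilon$-approximation of $L(G)\cap\Sigma^n$.*

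**Corollary 1.** *The same holds for the language of an NFA with at most $s$ states, using guided corrections on ordinary strings.*

*Proof.* Bracket every string to the left, as $((a_1\,a_2)\,a_3)\cdots$. The bracketed sentences have a grammar whose nonterminals are the states and one symbol for each letter.

Conversely, the strings whose left bracketing lies in a guide are accepted by an NFA. Its states are the nonterminals and a new initial state $\iota$, and the start symbols are final. It moves from $\iota$ to $A$ on $a$ if $A\to a$, and from $B$ to $A$ on $a$ if $A\to BC$ and $C\to a$. Thus every structural query becomes a guided correction. □

For the proof of the theorem we need some further notions.

### 3.1 Frames, Cells and Probes

Let $\mathcal T_m$ be the set of skeletons with $m$ letters, and $\mathcal C_{l,r}$ the set of contexts with $l$ letters before the hole and $r$ after it. We call $m$ and $l+r$ their *weights*. Let $\mathcal E_b$ stand for either of the sets $(\mathcal T_b\ \Box)$ and $(\Box\ \mathcal T_b)$.

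In a skeleton with $m\ge2$ letters, take the lowest node with more than $m/2$ letters below it. Cutting there shows that $\mathcal T_m$ is a union of sets
$$\mathcal C_{l,r}(\mathcal E_b\mathcal T_e),\qquad l+r,\ b,\ e\le m/2.$$
In a context of weight $m\ge1$, take the lowest node on the path to the hole with at least $m/2$ letters below it. This shows that $\mathcal C_{l,r}$ is a union of sets
$$\mathcal C_{l_1,r_1}(\mathcal E_b\mathcal C_{l_2,r_2}),\qquad l_1+r_1,\ l_2+r_2\le m/2,\quad b\le m.$$
Each union has $O(n^3)$ terms, which may overlap.

All the expressions occurring here are called *frames*. They are of four kinds.

- The *atoms* $\mathcal T_1$ and $\mathcal C_{0,0}$ have no parts.
- The remaining $\mathcal T_m$ and $\mathcal C_{l,r}$ are *unions*, whose parts are the terms above.
- An *elementary* frame $\mathcal E_b$ has the single part $\mathcal T_b$.
- A *product* $D_1D_2$ has the parts $D_1$ and $D_2$.

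Passing to parts eight times halves the weight or reaches an atom. Hence the decomposition of $\mathcal T_n$ has height $h=O(\log n)$.

All yields of a frame have the same length, with the hole, if any, in the same position. By a string of the frame we mean a string of this shape. In a product, $xy$ therefore determines $x$ and $y$. For a string $x$ of a frame, $\langle x\rangle$ denotes the set of members of the frame with yield $x$. By induction on the height, it has a guide of size $n^{O(\log n)}$. For a set $X$ of strings, put $\langle X\rangle=\bigcup_{x\in X}\langle x\rangle$.

Let $I,J$ be sets of nonterminals of $G$. In a frame of skeletons, $[I]$ is the set of members derivable from a nonterminal in $I$. In a frame of contexts, $[I,J]$ is the set of members derivable from a nonterminal in $I$ with a nonterminal of $J$ left in the hole. These sets are the *cells* of the frame, and there are at most $4^s$ of them.

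The learner refers to cells through guides. If $U$ is a guide of contexts and $V$ a guide of skeletons, then
$$\{t\in D\mid Ut\cap Sk(G)\ne\emptyset\}\qquad\text{and}\qquad\{c\in D\mid UcV\cap Sk(G)\ne\emptyset\}$$
are cells of a frame $D$ of skeletons and of contexts, respectively. Indeed, take for $I$ the nonterminals that can stand in the hole of a member of $U$ derived from a start symbol, and for $J$ those that derive a member of $V$. We say that these cells are *presented* by $U$ and by $(U,V)$. Below, $V$ is to be omitted for frames of skeletons. For a presented cell $Z$, the single query $U\langle x\rangle V$ decides whether $x\in\overline Z$.

Let $Z=[I,J]$ be a cell of a product $D_1D_2$. Sorting derivations by the nonterminal $q$ at the junction gives
$$Z=\bigcup_q P_qQ_q,\qquad P_q=[I,\{q\}],\quad Q_q=[\{q\},J],\tag{1}$$
with $J$ omitted for skeletons. For guides $X\subseteq D_1$ and $Y\subseteq D_2$, put
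$$X^{-1}Z=\{d\in D_2\mid Xd\cap Z\neq\emptyset\}=\bigcup\{Q_q\mid P_q\cap X\ne\emptyset\},$$
$$ZY^{-1}=\{c\in D_1\mid cY\cap Z\ne\emptyset\}=\bigcup\{P_q\mid Q_q\cap Y\ne\emptyset\}.$$
If $(U,V)$ presents $Z$, these cells are presented by $(UX,V)$ and $(U,YV)$. In particular we have presentations of the *rows* $Z_x=\langle x\rangle^{-1}Z$ and of the *columns* $Z^y=Z\langle y\rangle^{-1}$. Their yields are $\{y\mid xy\in\overline Z\}$ and $\{x\mid xy\in\overline Z\}$.

**Definition 2.** *A $\delta$-probe for a cell $Z$ of a frame $D$ is a guide $R\subseteq D\setminus Z$ such that every cell $Q$ of $D$ disjoint from $R$ satisfies*
$$|\overline Q\setminus\overline Z|\le\delta|\overline Z|.$$
*A $\delta$-model of $Z$ consists of a $\delta$-probe $R(Z)$ and a $\delta$-approximation $(H(Z),N(Z),\mu(Z))$ of $\overline Z$ by strings of $D$.*

The probe is our substitute for the complement of $Z$. Probes and approximations are built together, since each is needed to construct the other.

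### 3.2 Two Auxiliary Lemmas

The first lemma is the union sampler of [13], with errors allowed in its input.

**Lemma 1.** *Let $0<\alpha\le1/4$ and $\Gamma,\kappa\ge1$. Suppose that we are given sets $H_k$, numbers $N_k\ge0$ and distributions $\mu_k$, represented as in Definition 1, and that $H=\bigcup_kH_k$ satisfies*
$$|H\triangle S|\le\alpha|S|,\qquad\sum_k\sum_{w\in H_k}|N_k\mu_k(w)-1|\le\alpha|S|,\qquad\sum_kN_k\le\Gamma|S|.$$
*Then $\mathrm{poly}(\Gamma,1/\alpha,\kappa)$ draws suffice to extend $H$ to a $6\alpha$-approximation of $S$, with probability at least $1-2^{-\kappa}$.*

*Proof.* Put $N^*=\sum_kN_k$. If $N^*=0$, the first two conditions force $S=\emptyset$, and we take $N=0$. Otherwise $S\neq\emptyset$ by the third.

A trial chooses $k$ with probability $N_k/N^*$, draws $w$ from $\mu_k$, and accepts if $k$ is the least index with $w\in H_k$. Let $\nu(w)/N^*$ be the probability of drawing and accepting $w$. Then $\|\nu-1_S\|\le2\alpha|S|$. So a trial accepts with probability $p=\|\nu\|/N^*\ge1/(2\Gamma)$.

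Let $\mu$ return the first accepted string among $\lceil2\Gamma/\alpha\rceil$ trials, or a fixed string if there is none. It is within $\ell_1$ distance $2\alpha$ of $\nu/\|\nu\|$. Estimate $p$ to within $\alpha/\Gamma$ by sampling, and let $N$ be $N^*$ times the estimate. Since $\|\nu\|\le\frac32|S|$,
$$\|N\mu-1_S\|\le\bigl|N-\|\nu\|\bigr|+2\alpha\|\nu\|+\|\nu-1_S\|\le6\alpha|S|.\qquad\Box$$

The second lemma predicts an entry of a matrix from approximate rows and columns. Its error is linear in theirs, with a factor that does not depend on how many of them are used. This is what allows it to be applied recursively.

**Lemma 2.** *Let $f:X\times Y\to\{-1,1\}$, where $f^{-1}(1)$ is a union of $s$ rectangles $X'\times Y'$. Draw $x_1,\dots,x_m$ from a distribution $\mu$ and $y_1,\dots,y_m$ from a distribution $\mu'$, independently. Suppose that from each $x_i$ alone, using fresh random bits, we obtain a circuit $g_i:Y\to\{-1,1\}$, and likewise from each $y_j$ a circuit $g'_j:X\to\{-1,1\}$. Assume that each of $g_i(y_j)$ and $g'_j(x_i)$ differs from $f(x_i,y_j)$ with probability at most $\eta$.*

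*Then these circuits and $\mathrm{poly}(m,s)$ further gates give a circuit whose expected error against $f$ under $\mu\times\mu'$ is $O(s^2(\eta+m^{-1/4}))$.*

*Proof.* For an interval $\Lambda$, let $\pi(p,\Lambda)$ be $1$, $0$ or $-1$ according as $p$ lies below, in or above $\Lambda$. For $\sigma=\pm1$, put $\Lambda(\sigma)=\sigma\cdot[2,6s]$ and $\Lambda'(\sigma)=\sigma\cdot[1,6s+1]$. With $\sigma_{ij}=g_i(y_j)$ and $\sigma'_{ij}=g'_j(x_i)$, define recursively
$$p_{ij}=\frac1m\sum_{k<i,\ l<j}r_{il}\,r_{kl}\,r_{kj},\qquad r_{ij}=\pi(p_{ij},\Lambda(\sigma_{ij})),$$
$$p'_{ij}=\frac1m\sum_{k<i,\ l<j}r'_{il}\,r_{kl}\,r_{kj},\qquad r'_{ij}=\pi(p'_{ij},\Lambda'(\sigma'_{ij})).$$

The number $p'_{ij}$ depends only on the values $g_k(y_l)$ with $k<i$, $l\le j$, and $g'_l(x_i)$ with $l<j$. Let $F_{ij}(x,y)$ be its sign when $x,y$ replace $x_i,y_j$, with zero counted as positive. The circuit $F_{ij}$ is independent of $(x_i,y_j)$. We output $F_{ij}$ for a uniformly random pair $(i,j)$. Its expected error is thus the expected fraction of positions at which the sign of $p'_{ij}$ differs from $f(x_i,y_j)$.

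Let $e$ and $e'$ count the wrong entries of $\sigma$ and $\sigma'$, and let $M$ count the nonzero entries of $r$. We first bound $M$.

Let $\tau_{ij}$ be six times the number of rectangles containing $(x_i,y_j)$, minus three. If $\sigma_{ij}$ is right, then $\tau_{ij}$ lies in $\Lambda(\sigma_{ij})$ at distance at least one from both ends. So $r_{ij}\neq0$ implies $r_{ij}(\tau_{ij}-p_{ij})\ge1$. At every position, $r_{ij}p_{ij}\le2$ and $|\tau_{ij}|\le6s$. Hence
$$\sum_{i,j}r_{ij}(\tau_{ij}-p_{ij})\ge M-9se.\tag{2}$$

Next,
$$\operatorname{tr}\bigl((rr^{\mathsf T})^2\bigr)=\sum_{i,k,j,l}r_{ij}r_{il}r_{kl}r_{kj}=4m\sum_{i,j}r_{ij}p_{ij}+\Delta,$$
where $\Delta$ collects the terms with $i=k$ or $j=l$, and $0\le\Delta\le2mM$. The trace is nonnegative, so $-\sum r_{ij}p_{ij}\le M/2$. It is also at most $10mM\le10m^3$, so the operator norm of $r$ is at most $2m^{3/4}$.

The sum of $r$ over any rectangle is therefore at most $2m^{7/4}$ in absolute value. Thus $\sum r_{ij}\tau_{ij}\le18sm^{7/4}$, and (2) gives
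$$M\le18se+36sm^{7/4}.\tag{3}$$

We now compare $r'$ with $r$ in a fixed row $i$. Put
$$b_j=m^{-1/2}(r_{kj})_{k<i},\qquad d_j=\sum_{l<j}(r_{il}-r'_{il})\,b_l.$$
Then $\|b_j\|_2\le1$ and $p_{ij}-p'_{ij}=d_j\cdot b_j$, so
$$\|d_{j+1}\|_2^2-\|d_j\|_2^2\le2(r_{ij}-r'_{ij})(p_{ij}-p'_{ij})+(r_{ij}-r'_{ij})^2.\tag{4}$$

Call a position *clean* if $r_{ij}=0$ and $\sigma_{ij}=\sigma'_{ij}$. At a clean position, the right side of (4) is zero if $r'_{ij}=0$. Otherwise it is at most $-1$, because $\Lambda'$ extends $\Lambda$ by one at each end.

At any position the right side is at most $56s$. Indeed, $r_{ij}>r'_{ij}$ implies $r_{ij}\ge0\ge r'_{ij}$, whence $p_{ij}\le6s$ and $p'_{ij}\ge-6s-1$. The case $r_{ij}<r'_{ij}$ is symmetric.

At most $M+e+e'$ positions are not clean. Summing (4) over all positions shows that $r'$ has at most $57s(M+e+e')$ nonzero entries. The sign of $p'_{ij}$ is right whenever $r'_{ij}=0$ and $\sigma'_{ij}$ is right. Since $e$ and $e'$ have expectation at most $\eta m^2$, the claim follows from (3). □

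### 3.3 Constructing the Models

Let $0<\delta\le1/2$ and $\kappa\ge1$. Put $\delta'=\delta/(c(sn)^5)$, where $c$ is a sufficiently large constant.

Suppose that a subroutine returns a $\delta'$-model of any presented cell of a part of $D$, using fresh random bits in each call. We say that $D$ *reduces to its parts* if we can then construct a $\delta$-model of any presented cell of $D$, with probability at least $1-2^{-\kappa}$, within the following bounds for some $W=\mathrm{poly}(s,n,\kappa,1/\delta')$.

1. There are at most $W$ calls to the subroutine.
2. The result has size at most $W(z+n^{O(\log n)})$, where $z$ is the largest size of a model returned.
3. The remaining work is polynomial in this bound and in the size of the presentation.

Theorem 1 will follow from the next two propositions. In their proofs, each random step is repeated polynomially often, so that all the events asserted to hold "with high probability" hold together with probability at least $1-2^{-\kappa}$.

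**Proposition 1 (Frames other than products).** *Atoms, elementary frames and unions reduce to their parts.*

*Proof.* In an atom $D$ we find $Z$ exactly with at most $|\Sigma|$ queries, and take $D\setminus Z$ as the probe.

For $\mathcal E_b=(\mathcal T_b\ \Box)$, consider the bijection $(t\ \Box)\mapsto t$. It maps the cell $[I,J]$ to the cell $[I']$, where $I'$ consists of the $B$ that occur in a production $A\to BC$ with $A\in I$ and $C\in J$. A cell presented by $(U,V)$ is mapped to the cell presented by $U(\Box\ V)$. We obtain a model of the latter and map it back. The other elementary frame is symmetric.

Let $D$ be the union of $K=O(n^3)$ parts $D_k$. The cells $Z_k=Z\cap D_k$ have the same presentation as $Z$. Obtain their models and put $R=\bigcup_kR(Z_k)$. This guide is disjoint from $Z$. If a cell $Q$ is disjoint from $R$, then
$$|\overline Q\setminus\overline Z|\le\sum_k|\overline{Q\cap D_k}\setminus\overline{Z_k}|\le K\delta'|\overline Z|.$$
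The approximations of the sets $\overline{Z_k}$ satisfy the conditions of Lemma 1 for $S=\overline Z$, with $\alpha=2K\delta'$ and $\Gamma=2K$. □

**Proposition 2 (Products).** *Every product reduces to its parts.*

*Proof.* Let $Z$ be a presented cell of $D_1D_2$, decomposed as in (1). The learner does not know this decomposition. We proceed in four steps.

*Step 1: splitting at a scale.* For a number $a>0$ we run the following procedure.

**Algorithm 1.** Splitting the cell $Z$ at scale $a$

```
1: Y := ∅
2: for t := 0 to s do
3:    A_t := Z⟨Y⟩⁻¹; get a model of A_t
4:    B_t := R(A_t)⁻¹Z; get a model of B_t
5:    draw polynomially many strings y from μ(B_t)
6:    for each of them, get a model of the column Z^y
7:    add to Y those y for which N(Z^y) ≤ 2a
8: end for
9: return A_t, B_t and their models, for a t with least N(B_t)
```

We claim that with high probability the returned cells $A$ and $B=R(A)^{-1}Z$ satisfy
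$$|\overline A|\le4sa,\qquad|\overline B|\le4s|\overline Z|/a.\tag{5}$$

Every $y\in Y$ has $|\overline{Z^y}|\le4a$. The cell $A_t$ is a union of at most $s$ cells $P_q$, each contained in one of these columns. This gives the first bound.

Call round $t$ *large* if $|\overline{B_t}|>2s|\overline Z|/a$. In a large round there is a $q$ such that $R(A_t)$ meets $P_q$ and
$$|\overline{Q_q}|\ge|\overline{B_t}|/s>2|\overline Z|/a.$$
The probe is disjoint from $A_t$, so $P_q\not\subseteq A_t$.

At most $|\overline Z|/a$ strings $y$ have $|\overline{Z^y}|>a$. Thus at least half of the strings in $\overline{Q_q}$ have $|\overline{Z^y}|\le a$. Each draw in line 5 gives such a string with probability at least $1/(2s)-\delta'\ge1/(4s)$. With high probability one of them enters $Y$, and then $P_q\subseteq Z\langle Y\rangle^{-1}$ from that point on.

Each $q$ can be absorbed only once, so one of the $s+1$ rounds is not large. Comparing estimates in line 9 loses a factor of at most $(1+\delta')/(1-\delta')\le2$. This proves (5).

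We run Algorithm 1 for every $a=2^k$ with $k$ an integer and $|k|\le\lceil\log_2(16s|\Sigma|^n)\rceil$. There are $K=O(sn)$ such scales. From now on, $A_k$ and $B_k$ denote the cells returned at scale $2^k$. By (5), $A_k$ is empty at the lowest scale and $B_k$ is empty at the highest.

*Step 2: the probe.* For each $k$, draw a set $X_k$ of polynomially many strings from $\mu(A_k)$ and obtain models of their rows. Put
$$R=\bigcup_k\Bigl(R(A_k)R(B_k)\ \cup\bigcup_{x\in X_k}\langle x\rangle R(Z_x)\Bigr).$$
If $u\in R(A_k)$, $v\in D_2$ and $uv\in Z$, then $v\in B_k$, so $v\notin R(B_k)$. The same argument applies to the rows. Hence $R$ is disjoint from $Z$.

For cells $P$ of $D_1$ and $Q$ of $D_2$, let
$$E_k(P,Q)=\bigl\{x\in\overline P\cap\overline{A_k}\ \big|\ |\overline Q\setminus\overline{Z_x}|>\delta'|\overline{Z_x}|\bigr\}.$$
If this set has more than $2\delta'|\overline{A_k}|$ members, each draw hits it with probability at least $\delta'$. There are at most $16^sK$ such sets, all determined before the $X_k$ are drawn. So with high probability $X_k$ meets every $E_k(P,Q)$ of that size.

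Now let $P,Q$ be nonempty cells with $PQ\cap R=\emptyset$. We show that
$$|\overline P\,\overline Q\setminus\overline Z|\le193s^2\delta'|\overline Z|.\tag{6}$$

If $Z$ were empty, all $A_k$ and $B_k$ would be empty. Their probes would then meet every nonempty cell, and $R$ would meet $PQ$. So $Z\ne\emptyset$, and one of our scales satisfies
$$8s|\overline Z|/|\overline Q|\le2^k<16s|\overline Z|/|\overline Q|.$$
At this scale, (5) gives
$$|\overline{B_k}|\le|\overline Q|/2,\qquad|\overline{A_k}|\,|\overline Q|\le64s^2|\overline Z|.$$

By the first inequality, $R(B_k)$ meets $Q$. Therefore $R(A_k)$ misses $P$, and
$$|\overline P\setminus\overline{A_k}|\le\delta'|\overline{A_k}|.$$
If some $x\in X_k$ belonged to $E_k(P,Q)$, then $\langle x\rangle$ would meet $P$ and $R(Z_x)$ would meet $Q$. This is impossible, so $|E_k(P,Q)|\le2\delta'|\overline{A_k}|$.

Thus all but at most $3\delta'|\overline{A_k}|$ strings $x\in\overline P$ satisfy $|\overline Q\setminus\overline{Z_x}|\le\delta'|\overline{Z_x}|$. Summing over $x$,
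$$|\overline P\,\overline Q\setminus\overline Z|\le3\delta'|\overline{A_k}|\,|\overline Q|+\delta'|\overline Z|,$$
which proves (6). By (1), every cell of $D_1D_2$ is a union of at most $s$ sets $PQ$. Hence $R$ is a $193s^3\delta'$-probe for $Z$.

*Step 3: a cover by boxes.* For consecutive scales, put $\Omega_k=\overline{A_{k+1}}\ \overline{B_k}$. By (5),
$$|\Omega_k|\le32s^2|\overline Z|.\tag{7}$$

Fix a $q$ for which $P_q$ and $Q_q$ are nonempty. At the lowest scale $A_k$ is empty, so $R(A_k)$ meets $P_q$. At the highest scale $B_k$ is empty, so $R(A_k)$ misses $P_q$. Hence for some $k$ the cell $P_q$ is met by $R(A_k)$ and missed by $R(A_{k+1})$.

The first fact gives $Q_q\subseteq B_k$. The second gives $|\overline{P_q}\setminus\overline{A_{k+1}}|\le\delta'|\overline{A_{k+1}}|$. So at most $\delta'|\Omega_k|$ strings of $\overline{P_q}\ \overline{Q_q}$ lie outside $\Omega_k$. Summing over $q$,
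$$\Bigl|\overline Z\setminus\bigcup_k\Omega_k\Bigr|\le32s^3\delta'|\overline Z|.\tag{8}$$

*Step 4: the approximation.* Put
$$\widehat\Omega_k=H(A_{k+1})H(B_k),\qquad N_k=N(A_{k+1})N(B_k),\qquad\mu_k=\mu(A_{k+1})\times\mu(B_k).$$
Then
$$|\widehat\Omega_k\triangle\Omega_k|\le3\delta'|\Omega_k|,\qquad\|N_k\mu_k-1_{\Omega_k}\|\le3\delta'|\Omega_k|.\tag{9}$$
Discard the empty boxes, which are exactly those with $N_k=0$.

For each remaining box, apply Lemma 2 with the distribution $\mu_k$ and $m=\lceil(1/\delta')^4\rceil$. Take $f(x,y)=1$ if $xy\in\overline Z$; by (1), this set is a union of $s$ rectangles. The circuits $g_i$ and $g'_j$ are those for $H(Z_{x_i})$ and $H(Z^{y_j})$.

The circuit for row $x$ errs on at most $\delta'|\overline{Z_x}|$ strings, and $\sum_x|\overline{Z_x}|=|\overline Z|$. The same holds for columns. Both factors of $\mu_k$ are within total variation distance $\delta'$ of uniform. The lemma therefore applies with
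$$\eta=\delta'|\overline Z|/|\Omega_k|+2\delta'.$$

By Markov's inequality, its output has error $O(s^2\eta)$ with probability at least $1/2$. Repeat the construction, estimate each error to within $\delta'$ by drawing from $\mu_k$ and testing membership in $\overline Z$, and keep the best circuit. Let $F_k$ be the set it accepts. With high probability,
$$|(F_k\triangle\overline Z)\cap\Omega_k|=O(s^2\eta)\,|\Omega_k|=O(s^4\delta')\,|\overline Z|,\tag{10}$$
where the last step uses (7).

Put $H_k=F_k\cap\widehat\Omega_k$. Every string on which $\bigcup_kH_k$ differs from $\overline Z$ is counted in (8), in the first part of (9), or in (10). Moreover, (9) gives
$$\sum_{w\in H_k}|N_k\mu_k(w)-1|\le6\delta'|\Omega_k|,\qquad N_k\le2|\Omega_k|.$$
So Lemma 1 applies with $\alpha=O(Ks^4\delta')$ and $\Gamma=64Ks^2$. For large $c$ we have $6\alpha\le\delta$ and $193s^3\delta'\le\delta$, and the result is a $\delta$-model.

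We made polynomially many calls. The model consists of polynomially many copies of the returned objects and of guides $\langle x\rangle$, with polynomially many further gates. The required bounds follow. □

*Proof of Theorem 1.* The guide $\{\Box\}$ presents a cell of $\mathcal T_n$ whose set of yields is $L(G)\cap\Sigma^n$. Construct an $\varepsilon$-model of it by applying Propositions 1 and 2 recursively.

The smallest accuracy used is at least $\varepsilon/(c(sn)^5)^h$. Take $\kappa=\lceil c'sn/\varepsilon\rceil$ for a large constant $c'$. Then one value
$$W=(sn)^{O(\log n)}\varepsilon^{-O(1)}$$
serves for all calls. There are at most $W^{h+1}$ calls, and every model has size $W^{O(h)}$. A presentation is assembled from $O(h)$ probes and guides $\langle X\rangle$, so it also has size $W^{O(h)}$. The total time is $W^{O(h)}$, as claimed.

To bound the failure probability of a call, compare it with a run in which every incorrect answer of a subcall is replaced by a correct model. The two runs agree unless a subcall fails, and the second fails with probability at most $2^{-\kappa}$. By induction, the learner fails with probability at most $W^{h+1}2^{-\kappa}$. This is at most $\varepsilon$ when $c'$ is large enough. □

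## 4 Relations to Other Learning Models

We now compare Theorem 1 with the models closest to it. In this section $\Sigma=\{0,1\}$. Learners may be randomized, have unlimited time, and must succeed with probability at least $2/3$.

### 4.1 Corrections without a Guide

**Theorem 2.** *Let $n$ be divisible by three. Finding a $1/3$-approximation of $L\cap\Sigma^n$, for languages $L$ with deterministic automata of size $O(n)$, requires $2^{\Omega(n)}$ prefix corrections. The same holds for edit corrections.*

*Proof.* Let $n=3k$, and for $u\in\Sigma^k$ put
$$L_0=\Sigma^k0^{2k},\qquad L_u'=L_0\cup u1\Sigma^{2k-1}.$$
Each $L'_u$ has at most $2^{2k}$ strings, and any two of them differ in $2^{2k}$ strings. So one hypothesis approximates at most one of them.

The prefix correction of $w$ is the same for $L'_u$ and $L_0$ unless $w$ begins with $u1$. Fix the random bits of the learner and consider its first $t$ queries on $L_0$. For all but at most $t$ values of $u$, it receives the same answers on $L'_u$. For uniform $u$, a learner with $t$ queries thus succeeds with probability at most $(t+1)/2^k$.

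For edit corrections, take $L_0=\Sigma^*\setminus\Sigma^n$ and $L'_u=L_0\cup\{u\}$ with $u\in\Sigma^n$. Every string is within distance one of $L_0$. The answer to $w$ can therefore change only if $w$ has length $n$ and differs from $u$ in at most one position. The hypothesis must be $\{u\}$, so the success probability is at most $(t(n+1)+1)/2^n$. □

By Corollary 1, guided corrections solve the same task in quasi-polynomial time. Changing the type of correction can thus make this much difference even among teachers that run in polynomial time.

### 4.2 Exact Identification

In [6], the sentences returned by the teacher are shown to form a finite tell-tale. A quantitative form of that argument applies to guided corrections.

**Theorem 3.** *Identifying $L\cap\Sigma^n$ exactly requires at least $2^n/3$ guided corrections, structural or not, even for deterministic automata and grammars of size $O(n)$.*

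*Proof.* Compare $\Sigma^n$ with $\Sigma^n\setminus\{w\}$, bracketed to the left in the structural case. Removing $w$ changes an answer only if that answer was $w$.

Let the learner ask at most $t$ queries, and choose $w$ uniformly. The run on $\Sigma^n$ receives $w$ as an answer with probability at most $t/2^n$. So on $\Sigma^n\setminus\{w\}$ the learner outputs $\Sigma^n$ with probability at least $2/3-t/2^n$. This probability must be at most $1/3$. □

## 5 Concluding Remarks

We have shown that a polynomial-time teacher who only corrects can convey almost all sentences of a given length, for every context-free grammar, provided that the learner may guide the corrections and refer to bracketings. The learner needs a bound on the size of the grammar and quasi-polynomial time. It needs no examples, and ends up able to produce almost uniform ones itself.

Three questions remain open. For grammars, our guides force constituents at chosen places, and this is what gives the decomposition (1). Can guides on unbracketed strings do the same work, as they do for NFAs? Can the running time be made polynomial, as it has been for counting with a known grammar? Finally, can the learner output a grammar of quasi-polynomial size instead of a circuit?

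## References

1. Gold, E.M.: Language identification in the limit. Information and Control **10** (1967) 447–474
2. Angluin, D.: Learning regular sets from queries and counterexamples. Information and Computation **75** (1987) 87–106
3. Sakakibara, Y.: Learning context-free grammars from structural data in polynomial time. Theoretical Computer Science **76** (1990) 223–242
4. Angluin, D., Kharitonov, M.: When won't membership queries help? Journal of Computer and System Sciences **50** (1995) 336–355
5. Becerra-Bonache, L., Dediu, A.H., Tîrnăucă, C.: Learning DFA from correction and equivalence queries. In: Proc. ICGI 2006. LNAI 4201, Springer (2006) 281–292
6. Tîrnăucă, C., Kobayashi, S.: A characterization of the language classes learnable with correction queries. In: Proc. TAMC 2007. LNCS 4484, Springer (2007) 398–407
7. Tîrnăucă, C.: A note on the relationship between different types of correction queries. In: Proc. ICGI 2008. Springer (2008)
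8. Tîrnăucă, C., Knuutila, T.: Polynomial time algorithms for learning k-reversible languages and pattern languages with correction queries. In: Proc. ALT 2007. Springer (2007)
9. Becerra-Bonache, L., de la Higuera, C., Janodet, J.C., Tantini, F.: Learning balls of strings from edit corrections. Journal of Machine Learning Research **9** (2008) 1841–1870
10. Fernando, E., Rubin, S., Gopinath, R.: Example-free learning of regular languages with prefix queries. arXiv:2504.02170 (2025)
11. Mousawi, S.M., San Pietro, P., Zilles, S.: Learning shuffle ideals with membership queries and contrastive examples. arXiv:2609.32820 (2026)
12. Gore, V., Jerrum, M., Kannan, S., Sweedyk, Z., Mahaney, S.: A quasi-polynomial-time algorithm for sampling words from a context-free language. Information and Computation **134** (1997) 59–74
13. Karp, R.M., Luby, M., Madras, N.: Monte-Carlo approximation algorithms for enumeration problems. Journal of Algorithms **10** (1989) 429–448
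14. Arenas, M., Croquevielle, L.A., Jayaram, R., Riveros, C.: #NFA admits an FPRAS: efficient enumeration, counting, and uniform generation for logspace classes. Journal of the ACM **68** (2021)
15. Meel, K.S., de Colnet, A.: #CFG and #DNNF admit FPRAS. arXiv:2406.18224 (2024)
16. Stockmeyer, L.: On approximation algorithms for #P. SIAM Journal on Computing **14** (1985) 849–861
17. Bshouty, N.H., Cleve, R., Gavaldà, R., Kannan, S., Tamon, C.: Oracles and queries that are sufficient for exact learning. Journal of Computer and System Sciences **52** (1996) 421–433
18. Dell, H., Lapinskas, J., Meeks, K.: Approximately counting and sampling small witnesses using a colorful decision oracle. SIAM Journal on Computing **51** (2022) 849–899
19. De, A., Diakonikolas, I., Servedio, R.A.: Learning from satisfying assignments. In: Proc. SODA 2015, 478–497
20. Herbster, M., Pasteris, S., Pontil, M.: Mistake bounds for binary matrix completion. In: Advances in Neural Information Processing Systems 29 (2016)
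21. Chung, F.R.K., Graham, R.L., Wilson, R.M.: Quasi-random graphs. Combinatorica **9** (1989) 345–362
22. Angluin, D.: Queries and concept learning. Machine Learning **2** (1988) 319–342
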